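# The cost of returning to an arm in self-degrading Markovian bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the guarantees of Hira, Boone, Ayesta and Verloop for Markovian bandits with non-observable states extend in two directions.

First, we let idle arms degrade without bound: an absence of $\ell$ steps may lower the bias of an arm by $\lambda\ell^\alpha$, where $0<\alpha<1$. A learner that knows the horizon $T$ still has nearly logarithmic regret. Without that knowledge, the best asymptotic guarantee for $K$ arms is
$$
\frac{(K-1)\lambda}{\alpha}\cdot\frac{T^\alpha}{\log T\cdot\log\log T\cdot\log\log\log T\cdots}.
$$
The constant is exact and does not depend on the gaps. The lower bound holds on every finite self-degrading instance whose optimal arm is unique and has gain below one. Attaining it requires randomization.

Second, we consider bounded bias spans with several optimal arms, where reducing the switching cost to $o(\log T)$ was left open. We reduce it to $O(\log T/\log\log T)$ while keeping $O(\log T)$ instance-dependent regret and $O(\sqrt{T\log T})$ worst-case regret, and we prove that this is optimal. Without the worst-case requirement, the optimal switching cost is $\Theta(\log^*T)$ when all arms are tied.

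## 1 Introduction

In a Markovian bandit, every arm carries a state that may evolve even when the arm is not pulled. Hira, Boone, Ayesta and Verloop [HBAV] study the case where states are hidden and the learner may change arms only after certain rewards. They single out *self-degrading* arms, which get worse while idle, like a skill that fades or a machine that cools down. With such arms, pulling a single arm forever is optimal up to a constant. Their algorithm `UCB-NOM` finds that arm with nearly logarithmic regret.

Every return to an idle arm may cost a warm-up. In [HBAV], this cost is bounded by the span of the bias function, and the doubling trick limits the number of returns to $O(\log T)$. We ask whether the guarantees survive when the warm-up keeps growing with the absence, and how many returns are needed when it does not.

Both questions turn on the same fact. After $m$ steps, the probability of having misjudged an arm can be $e^{-O(m)}$, so the learner must look at the arm again by time $e^{O(m)}$. This forces about $\log^*T$ returns by time $T$.

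### 1.1 Related work

**Markovian bandits.** Tekin and Liu [TL12] obtain logarithmic regret against the best arm when states are observed. For hidden states, [HBAV] obtain $O(f(T)^2\log T)$ for slowly diverging $f$. Given a bound on the span, they obtain $O(\log T)$ on each instance and $O(\sqrt{T\log T})$ in the worst case. These bounds all require a finite span. Ryabko and Hutter [RH08] allow recovery costs that grow sublinearly in time and prove convergence to the optimal average reward, without regret rates.

**Unknown horizons.** In stochastic bandits, exponential restarts preserve logarithmic regret up to a constant factor [BK18]. Our results rule out any such conversion when arms degrade polynomially.

**Switching costs.** The asymptotic theory of switching costs goes back to [AHT88] and usually assumes a unique optimal arm. The anytime algorithm of Kalkanlı and Özgür [KÖ21] has $O(\sqrt{T\log T})$ worst-case regret and uses $O(\log T)$ batches, or $O(\log\log T)$ in expectation when the optimal arm is unique. Simchi-Levi and Xu [SX19] show that an anytime algorithm needs unboundedly many switches and ask for a finer trade-off. The problem of achieving $o(\log T)$ switching cost with several optimal arms is raised in [HBAV, Appendix D.2].

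**Borrowed techniques.** Our lower bounds use changes of measure in the manner of [LR85]. The absorbing state of high reward comes from [HBAV]. Shifting a grid by a uniform offset is a classical device in online search [KRT96]. Dropping a policy whose rewards fall short by more than a guessed span appears in [ALB13]. Section 4 combines the doubling episodes of `UCB2` [ACF02] and `UCB-NOM` with an index of `MOSS` type [AB09, DP16].

### 1.2 Contributions and outline of the paper

Section 2 introduces arms that degrade without bound. Section 3 gives a lower bound for them (Theorem 1), an algorithm that matches its constant (Theorem 3), and the separation from known horizons (Proposition 4). In particular, `UCB-NOM` and every other consistent algorithm can have linear regret, however small $\alpha$ is (Corollary 2). Section 4 gives matching bounds on the switching cost under ties (Theorems 5 and 6). The bounds allow constrained decision epochs. Complete proofs are in the appendices.

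## 2 Learning with arms that degrade without bound

### 2.1 Non-observable states and decision epochs

There are $K\ge2$ arms. Arm $a$ has a countable state space, a fixed initial state, a unichain kernel $P_a^1$ used when it is pulled, and a kernel $P_a^0$ used when it is idle. Each state $s$ has a reward law on $[0,1]$ with mean $r_a(s)$.

At step $t$, the learner pulls an arm $A(t)$ and receives a reward $R(t)$ drawn from the law of that arm's current state. All states $S_a(t)$ then move independently. The learner observes only its own actions and rewards. It may randomize, and it does not know the horizon unless we say so.

Decision epochs are given by a fixed nonempty set $\mathcal R\subseteq[0,1]$: the learner must keep $A(t+1)=A(t)$ unless $R(t)\in\mathcal R$. We assume that, from every state, the expected number of pulls needed to obtain a reward in $\mathcal R$ is at most a constant $C_\tau$.

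### 2.2 Pure regret and the debt of an arm

Every arm has a gain $g_a$ and a bias function $h_a$, assumed bounded above, that solve the Poisson equation $g_a+h_a=r_a+P_a^1h_a$. We call $u_a:=\sup h_a-h_a\ge0$ the *debt* of the arm. It measures the reward lost by starting from a state other than the best one. We write $U_a(t):=u_a(S_a(t))$. In terms of the debt, the Poisson equation reads
$$
r_a-g_a+u_a-P_a^1u_a=0. \tag{1}
$$

Let $g_*:=\max_ag_a$ and $\Delta_a:=g_*-g_a$. Let $K_-$ be the number of suboptimal arms and $\Delta_{\min}$ the smallest positive gap, with $\Delta_{\min}=1$ if there is none. Over the first $T$ steps, $N_a(T)$ counts the pulls of $a$ and $\mathrm{Sw}(T)$ counts the changes of arm.

As in [HBAV], the regret is measured against the pure policies $\pi_a$, which always pull $a$:
$$
\mathrm{Reg}(T):=\max_a\mathbf E^{\pi_a}\sum_{t\le T}R(t)-\mathbf E\sum_{t\le T}R(t).
$$
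An algorithm is *consistent* on a class if its regret on each instance is $o(T^\gamma)$ for every $\gamma>0$. It is *weakly consistent* if its regret on each instance is $O(T^{1-\gamma})$ for some $\gamma>0$, which may depend on the instance.

### 2.3 Classes of instances

**Definition 1 (Self-degrading arms, [HBAV]).** Arm $a$ is *self-degrading* if, under every learner,
$$
\mathbf E\big[U_a(t+1)-U_a(t)\,\big|\,A(1),R(1),\dots,R(t-1),A(t)\big]\ge0\quad\text{on }\{A(t)\ne a\}.
$$
An instance is self-degrading if all its arms are.

We read this as a property of the arm, to hold whatever the other arms are. The examples in [HBAV] satisfy it in this form.

An instance is *bounded* if every $u_a$ is bounded, as is the case for all finite instances. Following [HBAV], $\mathcal M_D$ is the class where $1+\sup u_a\le D$ for every arm and $C_\tau\le D$. The next definition removes the bound on the span.

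**Definition 2 (Polynomial degradation).** Let $0<\alpha<1$ and $\lambda>0$. An instance belongs to $\mathcal M_{\alpha,\lambda}$ if there is $B<\infty$ such that the following hold almost surely, from every state of every arm.

- **(D1)** One pull lowers the debt by at most $B$, and any number of consecutive pulls raises it by at most $B$.
- **(D2)** For every $\ell$, a sequence of $\ell$ consecutive idle steps raises the debt by at most $\lambda\ell^\alpha+B$.

The learner knows $\alpha$ and $\lambda$, but neither $B$ nor $C_\tau$. The class contains every bounded instance.

**Example (Retraining).** Take $\mathcal R=[0,1]$. A trained worker yields mean reward $\mu>0$. An absence of $\ell$ steps adds $\lceil\ell^\alpha\rceil$ unproductive pulls of retraining. The debt is $\mu$ times the outstanding retraining, so this arm is self-degrading and satisfies Definition 2 with $\lambda=\mu$.

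Our rates involve the smooth iterated logarithm of [CO84], defined by $\log^*t=t$ on $[0,1]$ and $\log^*t=1+\log^*(\log t)$ for $t>1$. We also set $L(t)=1$ for $t\le e$ and $L(t)=\log t\cdot L(\log t)$ for $t>e$. Thus $L(t)$ is the product of all iterated logarithms of $t$ that exceed one. By induction,
$$
\frac{d}{dt}\log^*t=\frac1{tL(t)}\qquad(t\ge1). \tag{2}
$$

## 3 Regret bounds under unbounded degradation

### 3.1 A polynomial regret lower bound

**Theorem 1 (Lower bound).** *Consider an algorithm that is weakly consistent on the self-degrading instances of $\mathcal M_{\alpha,\lambda}$. On every bounded self-degrading instance with $g_*<1$,*
$$
\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{T^\alpha/L(T)}\ \ge\ \frac{K_-\lambda}{\alpha}.
$$

The algorithm may switch as often as it likes, and the instance may be an ordinary stochastic bandit.

*Proof sketch (see Appendix B.2).* A suboptimal arm $a$ could be a slightly better than optimal arm that is still paying off a debt of $\lambda t^\alpha$. Ruling this out at time $t$ takes about $\lambda t^\alpha/\Delta_a$ pulls. These cost $\lambda t^\alpha$, so the gap cancels.

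The test must be repeated each time $\log^*t$ grows by one. Each test contributes $\lambda/\alpha$ to $\int\mathrm{Reg}(t)\,t^{-1-\alpha}dt$, whenever it takes place. Comparing with (2) gives the bound. ∎

**Corollary 2 (Consistent algorithms fail).** *Let $0<\alpha<1$ and $\lambda>0$. Every algorithm that is consistent on finite self-degrading instances has regret $\Omega(T)$ on some self-degrading instance of $\mathcal M_{\alpha,\lambda}$.*

Hence no algorithm can satisfy the guarantee of [HBAV, Theorem 6] on finite instances and still have sublinear regret throughout $\mathcal M_{\alpha,\lambda}$.

### 3.2 A randomized algorithm: `PATROL`

The algorithm pulls a *leader* almost all the time. At rare random times, it makes a *tour* that gives every arm one *trial*. Let $\varphi(t):=\log^*t+\log(\log^*t)$, an increasing bijection of $[1,\infty)$.

> **Algorithm 1: `PATROL`$(\alpha,\lambda)$.** Draw $V$ uniformly in $[0,1)$ and make arm 1 the leader. For $k=1,2,\dots$, set
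> $$t_k=\varphi^{-1}(k+V),\qquad n_k=\big\lceil t_k^{(1+\alpha)/2}\big\rceil,\qquad w_k=\lambda t_k^\alpha\Big(1+\frac1{\log(1+t_k)}\Big).$$
> Pull the leader while the current time is less than $t_k$. Then make tour $k$:
>
> 1. Pull the leader $n_k$ times. Let $\hat g$ be the mean of these rewards.
> 2. Pull each other arm in turn, at most $n_k$ times. Stop and reject the arm as soon as its *shortfall*, the sum of $\hat g-R(t)$ over its trial, exceeds $w_k$.
> 3. Among the old leader and the arms not rejected in this tour, the one with the best trial mean becomes the leader.
>
> After each trial, keep pulling the same arm until a switch is allowed, and ignore these extra rewards.

The second term of $\varphi$ brings the tours slightly closer than one per unit of $\log^*t$. This keeps the evidence from one tour valid until the next.

### 3.3 A regret bound for `PATROL` matching the lower bound

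**Theorem 3 (Upper bound).** *On every instance of $\mathcal M_{\alpha,\lambda}$, self-degrading or not, `PATROL` satisfies*
$$
\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{T^\alpha/L(T)}\ \le\ \frac{(K-1)\lambda}{\alpha}.
$$
*On bounded instances, $K-1$ can be replaced by $K_-$.*

The proof is in Appendix C.1. A single algorithm therefore attains the bound of Theorem 1 on every instance to which that theorem applies.

**The role of randomization.** The factor $1/L(T)$ comes from spreading the tours over time. Take $\mathcal R=[0,1]$ and one-state arms with distinct constant rewards below one. On this instance, every deterministic algorithm covered by Theorem 1 has $\limsup\mathrm{Reg}(T)/T^\alpha\ge\lambda$ (Appendix B.2).

If $V$ is fixed in advance, `PATROL` remains weakly consistent and has regret $T^{o(1)}$ just before each tour, by (7) below. So the limit superior in Theorem 1 cannot be replaced by a limit inferior.

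### 3.4 What if the horizon is known?

**Proposition 4 (Known horizon).** *Let $f(T)\to\infty$. Pull each arm $\lceil f(T)\log T\rceil$ times, waiting for a decision epoch after each arm, and then commit to the best empirical mean. On every instance of $\mathcal M_{\alpha,\lambda}$, the regret at time $T$ is $O(f(T)\log T)$.*

The proof is in Appendix C.2. A learner that knows $T$ gathers all its evidence before the arms have had time to degrade.

## 4 Regret bounds with bounded bias span and tied arms

On $\mathcal M_D$, the bound of [HBAV, Appendix D.2] for several optimal arms has an additional switching term of order $KD\log T$. We now determine how small this term can be.

### 4.1 Lower bounds on the switching cost

Fix $\rho\in\mathcal R$ and let $\nu_p:=\frac12\mathrm{Dirac}(\rho)+\frac12\mathrm{Bernoulli}(p)$. Consider arms with two states, *cold* and *warm*, that start cold. A pull makes the arm warm and an idle step makes it cold. The reward law of arm $a$ is $\nu_0$ when cold and $\nu_{p_a}$ when warm.

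These instances are self-degrading and belong to $\mathcal M_2$. Let $M^\circ$ be the one with $p_a=1/2$ for every arm. On it, $\mathrm{Reg}(T)=\frac14\mathbf E\,\mathrm{Sw}(T)$.

**Theorem 5 (Lower bounds under ties).** *The following hold on $M^\circ$.*

- *(a) If the algorithm is weakly consistent on $\mathcal M_2$, then $\mathbf E\,\mathrm{Sw}(T)\ge(K-1-o(1))\log^*T$.*
- *(b) If its worst-case regret on $\mathcal M_2$ is $O(\sqrt{T\log T})$, then $\mathbf E\,\mathrm{Sw}(T)\ge(K-1-o(1))\log T/\log\log T$.*
- *(c) If its worst-case regret on $\mathcal M_2$ is $O(\sqrt T)$, then $\mathbf E\,\mathrm{Sw}(T)=\Omega(\log T)$.*

The proof is in Appendix B.3. By (c), no algorithm can both remove the factor $\sqrt{\log T}$ from [HBAV, Theorem 9] and make the switching cost $o(\log T)$.

### 4.2 An optimistic algorithm with scheduled ties: `LAZY`

*Phase* $j\ge1$ consists of the times in $(2^{j-1},2^j]$, with time 1 added to phase 1. The *count* of an arm is its number of pulls so far. In phase $j$, an arm with count $n\ge1$ and empirical mean $\hat g_a$ has index $\hat g_a+b_j(n)$, where
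$$
b_j(n):=6D\sqrt{\frac{\log(e\,j\,2^j/n)}{n}}.
$$
An arm with count zero has infinite index, and $b_j(0):=\infty$. Given a tolerance $\varepsilon_j$, an arm is *under-sampled* if $2b_j(n)>\varepsilon_j$.

Near-ties are broken by a pointer that moves cyclically through the arms. Given integers $2=j_1<j_2<\cdots$, the pointer advances at the start of phases $j_k+3,j_k+6,\dots,j_k+3(K-1)$. Every arm thus holds the pointer for three consecutive phases of *tour* $k$, which consists of phases $j_k,\dots,j_k+3K-1$.

> **Algorithm 2: `LAZY`$(D)$.** Repeat the following episode, where $j$ is the phase in which it starts.
>
> 1. Let $a^+$ be an arm of largest index. If it is under-sampled, choose it.
> 2. Otherwise, scan the arms cyclically from the pointer. Choose the first one whose index is within $\varepsilon_j$ of the largest.
> 3. If the chosen arm has count $n$, pull it $\max(n,1)$ times, and then until a switch is allowed.

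We use two tunings.

| Tuning | $\varepsilon_j$ | $j_{k+1}-j_k-3K$ | $\kappa(T)$ |
|---|---|---|---|
| (a) | $j^{-1/2}$ | $\lfloor2^{j_k/3}\rfloor$ | $\log^*T$ |
| (b) | $\sqrt{j2^{-j}}$ | $\lfloor\log_2j_k-\sqrt{\log_2j_k}\rfloor$ | $\log T/\log\log T$ |

**Theorem 6 (Upper bounds under ties).** *There is a universal constant $C$ such that `LAZY` satisfies the following on every instance of $\mathcal M_D$.*

- *(i) $\mathbf E\,\mathrm{Sw}(T)\le(K-1+o(1))\kappa(T)+O(\log\log T)$. The last term is absent if all arms are optimal.*
- *(ii) $\mathrm{Reg}(T)\le CD^2\sum_{a:\Delta_a>0}\log(T)/\Delta_a+o(\log T)$.*
- *(iii) With tuning (b), $\mathrm{Reg}(T)\le CD\sqrt{KT\log T}$ for all $T\ge2$.*

The proof is in Appendix C.3. Part (ii) removes the uniqueness assumption from [HBAV, Theorem 8]. Part (i) matches Theorem 5(a) and (b), including the constant $K-1$.

## 5 Conclusion

When idle arms degrade polynomially, the regret of an anytime learner is dominated by its returns to them. Its optimal leading term does not depend on the sizes of the gaps, the number of states or the decision epochs. When the span is bounded, the cost of returns under ties is set by the worst-case guarantee that the learner must keep.

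The exact constants are asymptotic, and some error terms vanish very slowly, so finite-time versions remain to be found. We also leave open the optimal rate under linear degradation. There, Theorem 1 applies with every $\alpha<1$, so weak consistency is impossible.

## Appendix A. General results

Define the *cost* and the *noise* of step $t$ by
$$
c(t):=\Delta_{A(t)}+U_{A(t)}(t)-U_{A(t)}(t+1),\qquad \xi(t):=c(t)-\big(g_*-R(t)\big).
$$
The first lemma adapts the decompositions in [HBAV, Appendices A and B].

**Lemma A.1 (Regret and cost).** *The following hold on $\mathcal M_{\alpha,\lambda}$.*

1. *The $\xi(t)$ are martingale differences, $|c(t)|$ and $|\xi(t)|$ are at most $1+B$, and $\mathrm{Reg}(T)=\mathbf E\sum_{t\le T}c(t)+O(1)$.*
2. *On self-degrading instances, $\mathrm{Reg}(T)\ge\sum_a\mathbf E[\Delta_aN_a(T)-U_a(T+1)]-O(1)$.*
3. *On $\mathcal M_D$, we have $|\xi(t)|\le D$ and $\mathrm{Reg}(T)\le\sum_a\Delta_a\mathbf EN_a(T)+D(2+\mathbf E\,\mathrm{Sw}(T))$.*

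*Proof.* By (1), $\xi(t)$ has mean zero given the past, the current states and $A(t)$. The bounds on $|c(t)|$ and $|\xi(t)|$ follow from (D1). The pure policy $\pi_a$ earns $Tg_a-U_a(1)+\mathbf E^{\pi_a}U_a(T+1)$, which is $Tg_a+O(1)$ by (D1). This proves part 1.

For part 2, write
$$
\sum_{t\le T:\,A(t)=a}\big(U_a(t)-U_a(t+1)\big)=U_a(1)-U_a(T+1)+\sum_{t\le T:\,A(t)\ne a}\big(U_a(t+1)-U_a(t)\big).
$$
The last sum has nonnegative expectation by Definition 1.

For part 3, take $B=D-1$. The debts telescope over each of the $1+\mathrm{Sw}(T)$ runs of consecutive pulls, and no pure policy earns more than $Tg_*+D$. ∎

A *streak* is a sequence of consecutive rewards outside $\mathcal R$.

**Lemma A.2 (Streaks).** *The probability that a streak of length $m$ starts by time $t$ is at most $t\,2^{-\lfloor m/\lceil2C_\tau\rceil\rfloor}$.*

*Proof.* The arm cannot change during a streak. By Markov's inequality, from any history, the next $\lceil2C_\tau\rceil$ rewards all miss $\mathcal R$ with probability at most $1/2$. Iterate, and take a union bound over starting times. ∎

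**Lemma A.3 (Iterated logarithms).** *For fixed $p>0$, we have $\log^*(t^p)-\log^*t=O(1/\log\log t)$. Moreover,*
$$
\int_1^T\frac{t^{\alpha-1}}{L(t)}\,dt\sim\frac{T^\alpha}{\alpha L(T)}.
$$

*Proof.* For $t>e^e$ we have $L(t)\ge\log t\cdot\log\log t$. By (2), the first difference is therefore at most $|\log\log\log t^p-\log\log\log t|$ in absolute value, which is $O(1/\log\log t)$.

The function $L$ is continuous and piecewise smooth. It has at most $\log^*t$ factors, each with logarithmic derivative at most $1/(t\log t)$. Hence $tL'(t)/L(t)\to0$, and the derivative of $t^\alpha/L(t)$ is $(\alpha+o(1))t^{\alpha-1}/L(t)$. ∎

## Appendix B. Regret lower bounds

### B.1 An arm that hides its gain behind its debt

Fix a bounded self-degrading instance $M$ with $g_*<1$, a suboptimal arm $a$, and $g'\in(g_*,1)$. Set
$$
\delta=g'-g_a,\qquad\theta=\lambda/\delta,\qquad H=1+\sup u_a,\qquad d(n,i)=\max\big(0,\lceil\theta i^\alpha\rceil-n\big).
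$$
Call a pull of $a$ *ready* if $d(n,i)=0$, where $n$ and $i$ count the earlier steps at which $a$ was pulled and idle, respectively. This depends only on the actions. A ready pull at time $t$ implies $N_a(t)\ge\theta(t-N_a(t))^\alpha$, and therefore
$$
N_a(t)\ge(1-o(1))\,\theta t^\alpha, \tag{3}
$$
with a deterministic $o(1)$.

Let $M'$ be obtained from $M$ by replacing arm $a$ with the following arm. Its states are the triples $(s,n,i)$, where $s$ is a state of the original arm, together with two states *toll* and *top*. It starts from the original initial state with $n=i=0$.

- A triple has the reward law of $s$. When idle, it moves to $(s',n,i+1)$ with $s'\sim P_a^0(s)$.
- When pulled, a triple draws $s'\sim P_a^1(s)$ and moves to $(s',n+1,i)$. If the pull is ready, however, the arm instead *escapes* with probability $1/2$. It then goes to toll with probability $u_a(s')/H$, and to top otherwise.
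- Top is absorbing and has mean reward $g'$. Toll has mean reward $g'/2$, is frozen when idle, and moves to top with probability $g'/(2H)$ at each pull.

We give the last two reward laws an atom in $\mathcal R$, which is possible because their means lie in $(0,1)$. Then $M'$ has a finite $C_\tau$. Primes will denote probabilities and expectations in $M'$.

Let $W(t)$ count the ready pulls up to time $t$. Run $M$ and $M'$ with the same randomness and with independent escape coins. For every bounded function $Y$ of the first $t$ steps, in which triples are identified with their first coordinate, this coupling gives
$$
\mathbf E'\big[Y\,\mathbf 1\{\text{no escape by step }t\}\big]=\mathbf E\big[Y\,2^{-W(t)}\big]. \tag{4}
$$

**Lemma B.1.** *The instance $M'$ is self-degrading and belongs to $\mathcal M_{\alpha,\lambda}$. Its arm $a$ has gain $g'$ and debt $O(t^\alpha)$ at time $t$.*

*Proof.* Under continued pulls, top is reached almost surely, so the arm is unichain with gain $g'$. We claim that its debt is
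$$
u'(s,n,i)=u_a(s)+\delta\big(d(n,i)+2\big),\qquad u'(\text{toll})=H,\qquad u'(\text{top})=0.
$$
After a pull from a triple, the expected value of $u'$ is $P_a^1u_a(s)+\delta(d(n,i)+1)$. If $d>0$, this is because $d$ drops by one. If $d=0$, it is because, given $s'$, an escape leads to expected debt $u_a(s')$ and no escape leads to $u_a(s')+2\delta$. So (1) for the new arm reduces to (1) for the original one. At toll and top, (1) is immediate.

Conditions (D1) and (D2) hold with $B=H+2$, since $(i+\ell)^\alpha\le i^\alpha+\ell^\alpha$. The bound $O(t^\alpha)$ follows from $i\le t$.

To check Definition 1, take any other arms and any learner. Let $f\ge0$ be a bounded function of $A(1),R(1),\dots,A(t)$ that vanishes when $A(t)=a$. After an escape, the debt is frozen while the arm is idle, and $d$ is nondecreasing in $i$. Thus (4) gives
$$
\mathbf E'\big[f\cdot(U'_a(t+1)-U'_a(t))\big]\ge\mathbf E\big[f\,2^{-W(t)}(U_a(t+1)-U_a(t))\big]\ge0.
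$$
The last inequality holds because $W(t)$ is a function of the actions and the original arm is self-degrading. ∎

**Lemma B.2.** *Let $E_{m,T}$ be the event that no ready pull occurs in $(m,T]$. Uniformly in $m$,*
$$
\mathrm{Reg}(T;M')\ge(g'-g_*)\,(T-m-\theta T^\alpha-1)\,2^{-m}\,\mathbf P(E_{m,T})-O(T^\alpha).
$$

*Proof.* On $E_{m,T}$ we have $W(T)\le m$, so (4) gives $\mathbf P'(E_{m,T})\ge2^{-m}\mathbf P(E_{m,T})$. On the same event, the last pull of $a$ up to time $T$ either occurs by time $m$ or is not ready. Hence $N_a(T)\le m+\theta T^\alpha+1$. Every other arm has gap at least $g'-g_*$ in $M'$. Apply Lemmas A.1(2) and B.1. ∎

### B.2 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Let $T_1=3$, $T_{k+1}=\lceil\exp(T_k^4)\rceil$ and $I_k=[T_k^2,T_{k+1}^2]$. Lemma A.3 gives $\log^*T_{k+1}-\log^*T_k\to1$. With (2), it also gives
$$
\int_{I_k}\frac{dt}{tL(t)}\longrightarrow1. \tag{5}
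$$

Fix a suboptimal arm $a$ and $g'\in(g_*,1)$. Apply Lemma B.2 with $T=T_{k+1}$ and $m=T_k^2\le\sqrt{\log T}$. Weak consistency on $M'$ yields
$$
\mathbf P(E_{m,T})\le2^{\sqrt{\log T}}\,O\big(T^{-\gamma}+T^{\alpha-1}\big)\longrightarrow0.
$$
So, with probability tending to one, there is a ready pull at some time $t_0\in(T_k^2,T_{k+1}]$. In that case, by (3),
$$
\int_{I_k}N_a(\lfloor t\rfloor)\,t^{-1-\alpha}dt\ \ge\ N_a(t_0)\,\frac{t_0^{-\alpha}-T_{k+1}^{-2\alpha}}{\alpha}\ \ge\ (1-o(1))\frac\theta\alpha.
$$
Take expectations, let $k\to\infty$, and then let $g'\downarrow g_*$, so that $\Delta_a\theta\to\lambda$. Since $M$ is bounded, summing over suboptimal arms with Lemma A.1(2) gives
$$
\liminf_{k\to\infty}\int_{I_k}\frac{\mathrm{Reg}(\lfloor t\rfloor)}{t^\alpha/L(t)}\cdot\frac{dt}{tL(t)}\ \ge\ \frac{K_-\lambda}\alpha.
$$
Together with (5), this proves the theorem. ∎

If the algorithm and the rewards are deterministic, then $\mathbf P(E_{m,T})$ is zero or one, so ready pulls occur infinitely often. Applying (3) and letting $g'\downarrow g_*$ gives $\limsup\mathrm{Reg}(T)/T^\alpha\ge\lambda$, as claimed in Section 3.3.

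*Proof of Corollary 2.* Take $M$ with one-state arms, $g_*<1$ and a suboptimal arm $a$. Consistency gives $\mathbf EN_a(t)=O(t^{\alpha/2})$. By (3) and Markov's inequality, a ready pull occurs in $(2^j,2^{j+1}]$ with probability $O(2^{-j\alpha/2})$. This is summable, so there is a fixed $m$ with $\mathbf P(E_{m,T})\ge1/2$ for all $T$. Lemma B.2 then gives linear regret on $M'$. ∎

### B.3 Proof of Theorem 5

Fix an arm $a$ and $0<\delta\le1/4$. Let $M'$ now be $M^\circ$ with $p_a=1/2+\delta$, and let $E$ be the event that $a$ is not pulled in $(m,T]$. In $M'$, no pull has mean reward above the gain of its arm, and the other arms have gap $\delta/2$. Therefore
$$
\mathrm{Reg}(T;M')\ge\tfrac\delta2(T-m)\,\mathbf P'(E)-1.
$$

On $E$, the likelihood ratio $d\mathbf P/d\mathbf P'$ of the first $T$ steps equals that of the first $m$ steps, which we call $Y$. By data processing,
$$
\chi^2(\nu_{1/2}\,\|\,\nu_{1/2+\delta})\le\frac{\delta^2}{1/4-\delta^2}\le6\delta^2.
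$$
Conditioning step by step gives $\mathbf E'Y^2\le e^{6\delta^2m}$. By the Cauchy–Schwarz inequality,
$$
\mathbf P(E)^2\le e^{6\delta^2m}\,\frac{2(\mathrm{Reg}(T;M')+1)}{\delta(T-m)}.
$$
We apply this to consecutive windows $(m_k,m_{k+1}]$. A window in which every arm is pulled contains at least $K-1$ switches.

**(a)** Take $\delta=1/4$ and $m_k=T_k$ from Appendix B.2. Weak consistency gives $\mathbf P(E)\to0$. There are $(1+o(1))\log^*T$ windows before time $T$.

**(b)** Take $m_1=16$, $m_{k+1}=\lceil m_k\log m_k\log\log m_k\rceil$ and $\delta=1/(4\sqrt{m_k})$. Then $\mathbf P(E)^2=O((\log\log m_k)^{-1/2})\to0$. Since $\log m_{k+1}-\log m_k\sim\log\log m_k$, there are $(1+o(1))\log T/\log\log T$ windows before time $T$.

**(c)** Take $m_k=Q^k$ and $\delta=1/(4\sqrt{m_k})$. Then $\mathbf P(E)^2=O(Q^{-1/2})$ uniformly in $k$. For a large enough integer $Q$, each of the $\Omega(\log T)$ windows contains every arm with probability at least $1/2$. ∎

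## Appendix C. Regret upper bounds

### C.1 Proof of Theorem 3

**Lemma C.1 (Spacing of tours).** *Let $\gamma>0$. Once $t_k$ exceeds a constant depending only on $\gamma$, we have $t_{k-1}\le t_k^\gamma$ and $t_{k+1}\le\exp(t_k^\gamma)$.*

*Proof.* Let $y_k=\log^*t_k\ge1$. By the definition of $\varphi$, we have $\int_{y_k}^{y_{k+1}}(1+1/y)\,dy=1$. It follows that
$$
\tfrac12\le y_{k+1}-y_k\le1-\frac1{y_k+2}.
$$
Hence $\log^*t_{k-1}$ and $\log^*(\log t_{k+1})=y_{k+1}-1$ are both at most $y_k-1/(y_k+2)$. Since $y_k=o(\log\log t_k)$, Lemma A.3 shows that this is eventually less than $\log^*(t_k^\gamma)$. ∎

Condition on $V$, and call $[t_k,t_{k+1})$ *stage* $k$. Write $t=t_k$, $\beta=(1+\alpha)/2$ and $x=t^{\alpha/4}$. All estimates below are for $t\to\infty$. They depend on the instance but are uniform in $V$ and $k$.

**The good event.** Let $G_k$ be the event that:

- no streak of length at least $x$ starts by time $2t$; and
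- $|\sum_{i\in I}\xi(i)|\le x\sqrt{|I|}$ for every interval $I\subseteq[1,2t]$.

Lemma A.2 and the Azuma–Hoeffding inequality give $\mathbf P(G_k^c)\le O(t^2)e^{-\Omega(x)}$. By Lemma C.1 with $\gamma=\alpha/8$, we get $t_{k+1}\mathbf P(G_k^c)=O(1)$. The next four paragraphs assume $G_k$.

**Timing and debts.** By Lemma C.1, the first $k-1$ tours are over by time
$$
\lceil t_{k-1}\rceil+kK(n_{k-1}+x)=O(t^{\alpha/2}).
$$
So tour $k$ starts at time $\lceil t\rceil$ and lasts $O(t^\beta)$ steps.

A debt grows by at most $\lambda+B$ per step, so all debts are $O(t^{\alpha/2})$ when tour $k-1$ ends. The leader is pulled continuously from then on. By (D1), it starts its trial with debt $O(t^{\alpha/2})$. By (D2), every other arm starts its trial with debt at most
$$
\lambda\big(t+O(t^\beta)\big)^\alpha+O(t^{\alpha/2})=\lambda t^\alpha+o(t^\alpha/\log t).
$$
If arm $a$ starts its trial with debt $U$, then its first $m$ pulls in that trial satisfy
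$$
-B-x\sqrt m\ \le\ \sum(g_a-R)\ \le\ U+x\sqrt m. \tag{6}
$$
Indeed, the sum equals the decrease in debt minus the total noise. In particular, every trial of full length $n_k$ has mean $g_a+o(1)$.

**The new leader is optimal.** Since full trials are accurate, it suffices that some optimal arm is not rejected. This is clear if the old leader is optimal. Otherwise $\hat g\le g_*-\Delta_{\min}/2$. By (6), the shortfall of an optimal arm then never exceeds
$$
U+\sup_m\big(x\sqrt m-m\Delta_{\min}/2\big)\le\lambda t^\alpha+o(t^\alpha/\log t)<w_k.
$$

**Cost of an optimal arm.** In stage $k$, an optimal arm has its trial and at most one further run, as the new leader. The two are separated by $O(t^\beta)$ idle steps. Debts are nonnegative and telescope over each run. So, over any initial part of the stage, the arm's total cost is at most $U+O(t^{\alpha\beta})$.

This is at most $(\lambda+o(1))t^\alpha$. It is $o(t^\alpha)$ if the arm is the old leader or if the instance is bounded.

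**Cost of a suboptimal arm.** Assume $G_{k-1}$ as well. Then the old leader is optimal, and $\hat g=g_*+o(1)$. After $m$ pulls of its trial, a suboptimal arm has shortfall at most $w_k+1$. By (6), this shortfall is at least $m\Delta_{\min}/2-B-x\sqrt m$. Hence $m=O(t^\alpha)$, and these pulls cost
$$
\sum(g_*-R)+\sum\xi\ \le\ w_k+1+m|g_*-\hat g|+x\sqrt m=(\lambda+o(1))t^\alpha.
$$
The wait for a decision epoch adds $O(x)$, and the arm is not pulled again in this stage.

**Conclusion.** Consider the cost of any initial part of stage $k$.

- On $G_k\cap G_{k-1}$, it is at most $((K-1)\lambda+o(1))t^\alpha$. On bounded instances, $K_-$ replaces $K-1$.
- On $G_k\setminus G_{k-1}$, it is $O(t_k)$, because the tour is short and the new leader is optimal. This contributes $O(t_k\mathbf P(G_{k-1}^c))=O(1)$ in expectation.
- On $G_k^c$, it is $O(t_{k+1})$, which again contributes $O(1)$ in expectation.

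By Lemma A.1(1), there is a deterministic, locally bounded function $F(t)=((K-1)\lambda+o(1))t^\alpha$ such that the regret conditional on $V$ satisfies
$$
\mathrm{Reg}(T\mid V)\le O(1)+\sum_{k:\,t_k\le T}F(t_k). \tag{7}
$$
The points $k+V$ have Lebesgue intensity on $[1,\infty)$, and $\varphi'(t)=(1+o(1))/(tL(t))$. Averaging over $V$ and using Lemma A.3,
$$
\mathrm{Reg}(T)\le O(1)+\int_1^TF(t)\varphi'(t)\,dt=\Big(\frac{(K-1)\lambda}\alpha+o(1)\Big)\frac{T^\alpha}{L(T)}.
$$
The same computation applies with $K_-$ on bounded instances. ∎

### C.2 Proof of Proposition 4

Let $n=\lceil f(T)\log T\rceil$. Consider the event that no streak of length $n$ starts by time $2Kn$, and that $|\sum_{i\in I}\xi(i)|\le n\Delta_{\min}/4$ for every interval $I\subseteq[1,2Kn]$ of length $n$. It fails with probability $e^{-\Omega(n)}=o(1/T)$.

On this event, exploration lasts at most $2Kn$ steps, and every arm starts its run with debt $O(n^\alpha)$. Every empirical mean is then within $\Delta_{\min}/4+o(1)$ of its gain, so the chosen arm is optimal for large $T$. Exploration costs $O(n)$. The final run costs at most the debt at its start, which is also $O(n)$. Lemma A.1(1) concludes. ∎

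### C.3 Proof of Theorem 6

Here $C$ denotes a universal constant that may change from line to line. The count of an arm at least doubles in each of its episodes. So at most $2+\log_2n$ of its episodes start with count at most $n$.

Let $Z_j$ be the largest value of $(|\hat g_a-g_a|-b_j(n))^+$ over all episode starts in phase $j$ and all arms with count $n\ge1$. Set $Z_j=0$ if there are none.

**Lemma C.2 (Concentration).** *We have $\mathbf P(Z_j>0)\le CKj^{-4}$, and $\mathbf P(Z_j>z)\le CK\big(D^2/(2^jz^2)\big)^4$ for $z>0$. In particular, $\mathbf EZ_j\le CD\sqrt{K2^{-j}}$.*

*Proof.* Let $X_n$ be the sum of the noise over the first $n$ pulls of arm $a$, with zero terms for pulls that never occur. It is a martingale with increments bounded by $D$.

At an episode start, an arm with count $n$ has completed at most $1+\log_2n\le2\sqrt n$ episodes. Debts telescope within each episode, so $n|\hat g_a-g_a|\le|X_n|+2D\sqrt n$. A deviation above $b_j(n)+z$ therefore requires
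$$
|X_n|>4D\sqrt{n\log(e\,j\,2^j/n)}+nz.
$$
Let $m\le2^j$ be a power of two. By the maximal Azuma–Hoeffding inequality, this happens for some $n\in(m/2,m]$ with probability at most
$$
2\Big(\frac{m}{j2^j}\Big)^4\exp\Big(-\frac{mz^2}{8D^2}\Big).
$$
Summing over $m$ and over the arms gives both tail bounds. Integrating the second gives the bound on the mean. ∎

The chosen arm always has index within $\varepsilon_j$ of the largest. So an episode that starts in phase $j$ on arm $a$ with count $n\ge1$ satisfies
$$
\Delta_a\le2b_j(n)+2Z_j+\varepsilon_j. \tag{8}
$$
For episodes that start by time $T\ge2$, we also have $b_j(n)\le CD\sqrt{\log(T)/n}$.

**Suboptimal arms.** Let $J$ be the last phase with $2Z_j+\varepsilon_j>\Delta_{\min}/2$, or zero if there is none. Lemma C.2 gives $\mathbf E2^J<\infty$. By (8), every episode on a suboptimal arm $a$ that starts by time $T$ has count at most
$$
2^J+CD^2\log(T)/\Delta_a^2.
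$$
The expected number of these episodes is therefore $O(\log\log T)$. Each one ends with a wait of conditional mean at most $D$. Summing their lengths,
$$
\mathbf EN_a(T)\le CD^2\log(T)/\Delta_a^2+O(\log\log T). \tag{9}
$$

**Regular episodes.** Call an episode *regular* if it is played on the first optimal arm in cyclic order from the pointer. We claim that if $Z_j=0$ and $\varepsilon_j<\Delta_{\min}/2$, then every episode starting in phase $j$ is regular or is played on an under-sampled arm.

This is clear if $a^+$ is under-sampled. Otherwise the largest index is at most $g_*+\varepsilon_j$. Every optimal arm has index at least $g_*$, so it passes the test in step 2. The episode is then regular unless the chosen arm is suboptimal, in which case that arm is under-sampled by (8).

**Tours keep the optimal arms well sampled.** Let $m_k$ be the largest count that is under-sampled in some phase $j\in[j_k,j_{k+1}+3K)$. Under both tunings, $m_k=o(2^{j_k})$:

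- With tuning (a), an under-sampled count is $O(j^2)=O(2^{2j_k/3})$.
- With tuning (b), put $y=2^j/n$. Being under-sampled means $144D^2y\log(ejy)>j$, which forces $y=\Omega(j/\log j)$. Hence $n=O\big(2^{j_k}2^{-\sqrt{\log_2j_k}}\log j_k\big)$.

Call tour $k$ *successful* if $Z_j=0$ in all its phases and no streak of length $j_k^2$ starts by time $2^{j_k+3K}$. By Lemmas A.2 and C.2, it fails with probability $O(j_k^{-4})$.

Suppose that $k$ is large and tour $k$ succeeds. Let an optimal arm $a$ hold the pointer during $(2^{j-1},2^{j+2}]$ in this tour. Episodes begun before this interval are over by time $2^j+j_k^2$. Episodes begun inside it on under-sampled arms have total length $O(m_k+j_k^3)=o(2^j)$. All other episodes begun inside it are regular, so they are played on $a$. Thus $a$ receives at least $2^j>m_k$ pulls.

After a successful tour, no optimal arm is therefore under-sampled in the phases $[j_k+3K,j_{k+1}+3K)$. After a failed tour, at most $K(j_k+2)$ episodes in those phases are played on under-sampled arms.

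**Proof of (i) and (ii).** Apart from a bounded number of early episodes, every episode that is not regular is of one of three kinds.

1. It starts in a phase with $Z_j>0$. The expected number of these is at most $\sum_jK(j+2)\cdot CKj^{-4}<\infty$.
2. It is played on an under-sampled optimal arm after a failed tour. The expected number of these is at most $\sum_kK(j_k+2)\cdot O(j_k^{-4})<\infty$.
3. It is played on a suboptimal arm. The expected number of these is $O(\log\log T)$, and it is zero if all arms are optimal.

A switch between two consecutive regular episodes requires a move of the pointer. So $\mathrm{Sw}(T)$ is at most the number of pointer moves plus twice the number of episodes that are not regular.

The pointer moves $K-1$ times per tour, and $(1+o(1))\kappa(T)$ tours start by time $T$. With tuning (a), this count follows from $\log^*j_{k+1}-\log^*j_k\to1$, which holds by Lemma A.3. With tuning (b), it follows from $j_{k+1}-j_k\sim\log_2j_k$. This proves (i). Part (ii) follows from (i), (9) and Lemma A.1(3).

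**Proof of (iii).** At most $K(2+\log_2T)$ episodes start by time $T$. First pulls, waits and switches thus contribute at most $CDK\log T$ to the bound of Lemma A.1(3). It remains to bound the sum of $n\Delta_a$ over these episodes, where $n$ is the starting count. We use (8).

The starting counts of each arm grow geometrically, so
$$
\sum n\,b_j(n)\le CD\sqrt{\log T}\sum_a\sqrt{N_a(T)}\le CD\sqrt{KT\log T}.
$$
The starting counts of the episodes begun in phase $j$ sum to at most $2^{j+1}$, because the first $n$ pulls of each such episode are over by that time. By Lemma C.2, the remaining terms of (8) contribute at most
$$
\sum_{j\le\lceil\log_2T\rceil}2^{j+1}\big(2\,\mathbf EZ_j+\varepsilon_j\big)\le CD\sqrt{KT\log T}.
$$
If $T\ge K\log T$, the term $CDK\log T$ is also at most $CD\sqrt{KT\log T}$. Otherwise, $\mathrm{Reg}(T)\le T\le\sqrt{KT\log T}$. ∎
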